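# Apprenticeship learning in optimal time using Laplacian solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Apprenticeship learning with a prior on the cost is a convex problem over the occupancy measures of a Markov decision process (MDP). We study the running time of such problems for every Lipschitz convex objective. Let $m$ be the number of state-action pairs and $H=1/(1-\gamma)$, and normalize values to $[-1,1]$. With a generative model, we compute a policy and a cost vector with expected duality gap $\epsilon$ in time $\tilde O(mH/\epsilon^2)$ and memory $\tilde O(m)$, for all $\epsilon\in(0,1)$. This matches the number of queries needed just to plan with a known cost, and it does not depend on the weight of the prior. With known transitions $P$, we compute the entropic projection onto the occupancy polytope to high accuracy in time $\tilde O(\mathrm{nnz}(P)+mH)$. This solves apprenticeship learning in time $\tilde O((\mathrm{nnz}(P)+mH)/\epsilon)$. Both algorithms measure value functions by the Laplacian of the current flow.

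## 1 Introduction

When the cost of an MDP is hard to write down, one can try to learn it, together with a good policy, from an expert's behavior. Abbeel and Ng (2004) formalized this task as apprenticeship learning (AL), and Syed and Schapire (2007) treated it as a zero-sum game. Both methods solve an MDP in every iteration. Syed et al. (2008) replaced this inner loop by one linear program, and Kamoutsi et al. (2021) applied stochastic mirror descent (SMD) to its Lagrangian. A basic question behind these works is whether the inverse problem must cost more than a single forward problem.

Junca and Leiva (2025) derived AL from inverse optimization and added a prior cost with weight $\alpha$. Their SMD bound is $\tilde O((\alpha^2|\mathcal S|^3|\mathcal A|^2+|\mathcal S||\mathcal A|)/\epsilon^2)$ iterations, with the discount treated as a constant, and they leave scalability open. Their method adapts that of Jin and Sidford (2020), which takes time $\tilde O(mH^2/\epsilon^2)$ even for a known cost. All bounds here are in normalized units.

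The forward problem is better understood. Its query complexity is $\tilde\Theta(mH/\epsilon^2)$ (Azar et al., 2013; Li et al., 2020), and a recent preprint attains this at all accuracies without storing a model (arXiv:2612.20059). Jin et al. (2024) give time $\tilde O(mH/\epsilon^2+mH^2)$. These methods rely on Bellman's optimality equation, which is unavailable for nonlinear objectives of the occupancy measure (Zahavy et al., 2021). Vaswani et al. (2022) obtain optimal sample bounds under one linear constraint by solving an empirical MDP many times.

With known transitions and $\alpha=0$, AL is a box-simplex game. Area convexity solves it in time $\tilde O(\mathrm{nnz}(P)H/\epsilon)$ (Sherman, 2017; Jambulapati and Tian, 2023). Interior-point methods take time $\tilde O(m|\mathcal S|+|\mathcal S|^{2.5})$ (van den Brand et al., 2021).

**Contribution.** We prove three running-time bounds.

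1. With a generative model, every Lipschitz convex objective can be minimized in time $\tilde O(mH/\epsilon^2)$, using $\tilde O(H/\epsilon^2)$ subgradients (Theorem 1). This is optimal up to logarithms (Proposition 2). It covers the problem of Junca and Leiva for every $\alpha\ge0$.
2. With known transitions, entropic projection onto the occupancy polytope takes time $\tilde O(\mathrm{nnz}(P)+mH)$, with polylogarithmic dependence on the accuracy (Theorem 2). This projection is the basic step of relative entropy policy search (Peters et al., 2010). It includes maximum-entropy exploration (Hazan et al., 2019) over state-action pairs.
3. AL then takes time $\tilde O((\mathrm{nnz}(P)+mH)/\epsilon)$ (Theorem 3). This improves on area convexity by the factor $\min\{H,\mathrm{nnz}(P)/m\}$.

The main new tool is an online player for the value function. It works in the geometry of a changing Laplacian, stays bounded in $\ell_\infty$, and runs in nearly linear time per round. Earlier ideas are credited where they are used.

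### 1.1 Notation

We write $n=|\mathcal S|$, $m=|\mathcal S||\mathcal A|$, and $i=(s,a)$ for a pair. Products and scalar functions of vectors act entrywise, and a function of $s$ is also viewed as a function of $(s,a)$. Indicator vectors are denoted by $\mathbf 1_s$ and $\mathbf 1_I$, and $\|u\|_A^2=u^\top Au$. For nonnegative vectors,
$$\mathrm{KL}(x\|y)=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big)\ \ge\ \|\sqrt x-\sqrt y\|_2^2 .$$
The letter $C$ denotes absolute constants that may change between lines. Time counts real arithmetic operations, elementary functions, random draws and queries. The notation $\tilde O$ hides polylogarithmic factors.

## 2 Preliminaries and problem formulation

### 2.1 Infinite horizon MDPs

Fix a transition law $P$, a discount $\gamma\in(0,1)$ and a known initial distribution $\nu_0>0$. For a stationary policy $\pi$ and a cost $c$, let
$$V_c^\pi(s)=(1-\gamma)\,\mathbb E_s^\pi\sum_{t\ge0}\gamma^tc(s_t,a_t).$$
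Let $\mu_\pi$ be the normalized occupancy measure. Put $\rho_c(\pi)=\langle\mu_\pi,c\rangle=\langle\nu_0,V^\pi_c\rangle$ and $\rho_c^*=\min_\pi\rho_c(\pi)$. Define the matrix $T_\gamma$ by
$$g(u):=T_\gamma^\top u,\qquad g_{(s,a)}(u)=H\Big(u(s)-\gamma\sum_{s'}P(s'|s,a)u(s')\Big).$$
The occupancy measures form the polytope $\mathcal F=\{\mu\ge0:T_\gamma\mu=\nu_0\}$ (Puterman, 1994). Thus $\langle\mu,g(u)\rangle=\langle\nu_0,u\rangle$ for $\mu\in\mathcal F$. Any $\mu\ge0$ induces a policy $\pi_\mu(a|s)\propto\mu(s,a)$.

### 2.2 Apprenticeship learning with a prior

Let $\pi_E$ be the expert and $\hat c$ the prior cost. After eliminating the value variable, problem $(\text{IO-AL}_\alpha)$ of Junca and Leiva is
$$\min_{c\in[-1,1]^m}\ J(c):=\alpha\|c-\hat c\|_2^2+\rho_c(\pi_E)-\rho^*_c .$$

### 2.3 A primer on Laplacians

An *edge* is a vector $\mathbf 1_s-\mathbf 1_{s'}$ or $\mathbf 1_s$. We view $\mathbf 1_s$ as an edge to a ground vertex, at which all functions vanish. A *Laplacian* is a nonnegative combination of matrices $bb^\top$, where the $b$ are edges.

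**Fact 1** (Spielman and Teng, 2011, 2014; Spielman and Srivastava, 2011; Koutis et al., 2016). *Let $A$ be a Laplacian with $k$ edges and let $\sigma,\zeta\in(0,1)$. Each task below can be done with failure probability $\zeta$. Here $\tilde O$ also hides powers of $\log(1/\zeta)$.*

(a) *In time $\tilde O((k+n)/\sigma^2)$, find a Laplacian $A'$ with $\tilde O(n/\sigma^2)$ edges and $A\preceq A'\preceq(1+\sigma)A$.*

(b) *If $A\succ0$, given $r$, find $x$ with $\|x-A^{-1}r\|_A\le\zeta\|A^{-1}r\|_A$ in time $\tilde O(k)$.*

(c) *If $A\succ0$, find in time $\tilde O(k)$ a distribution on the edges with the following property. The importance-weighted average of $\tilde O(n)$ independent draws has mean $A$, is always $\preceq CnA$, and is $\preceq2A$ with probability at least $1-\zeta$.*

We take $\zeta$ to be a small inverse polynomial. We analyze an ideal run in which every failed call is replaced by a correct answer. It agrees with the actual run except with inverse-polynomial probability.

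### 2.4 Our problem

Let $\mathcal C\subseteq[-1,1]^m$ be convex and let $h$ be a convex function on $\mathcal C$. We consider
$$\min_{\mu\in\mathcal F}f(\mu),\qquad f(\mu)=\max_{c\in\mathcal C}\{\langle\mu,c\rangle-h(c)\},\tag{1}$$
where the maximum is attained for every $\mu\in\mathbb R^m$. A maximizer is called a *best response*. By conjugacy, these $f$ are exactly the convex functions that are $1$-Lipschitz in $\ell_1$.

We measure a policy and a cost $c\in\mathcal C$ by
$$\mathrm{Gap}(\pi,c)=f(\mu_\pi)+h(c)-\rho_c^* .$$
This quantity uses the true occupancy measure of the returned policy. By weak duality, it bounds each of
$$f(\mu_\pi)-\min_{\mathcal F}f,\qquad (h(c)-\rho_c^*)-\inf_{c'\in\mathcal C}(h(c')-\rho^*_{c'}),\qquad \rho_c(\pi)-\rho_c^* .$$
Problem $(\text{IO-AL}_\alpha)$ is the case $\mathcal C=[-1,1]^m$ and $h(c)=\alpha\|c-\hat c\|_2^2+\langle\mu_{\pi_E},c\rangle$. Planning is the case of a singleton $\mathcal C$.

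## 3 The energy viewpoint

### 3.1 Transitions as random edges

A *random edge of $i=(s,a)$* equals $\mathbf 1_s$ with probability $1-\gamma$. Otherwise it equals $\mathbf 1_s-\mathbf 1_{s'}$, where $s'\sim P(\cdot|i)$. It costs at most one query and satisfies $g_i(u)=H\,\mathbb E\langle b,u\rangle$. Define the *energy*
$$q_i(u)=H\,\mathbb E\langle b,u\rangle^2 .$$
The next identity is a local form of the total variance argument of Azar et al. (2013).

**Lemma 1.** *For every $v$ we have $g(v^2)=2v\,g(v)-q(v)$. If $\|v\|_\infty\le1$, $0\le\theta\le\frac12$ and $u=v+\theta v^2$, then $\|u\|_\infty\le2$, $q(u)\le4q(v)$, and*
$$g(u)+\tfrac\theta4q(u)\le(1+2\theta v)\,g(v).$$

*Proof.* Take expectations in $x^2-y^2=2x(x-y)-(x-y)^2$, where $x,y$ are the values of $v$ at the ends of a random edge. The map $x\mapsto x+\theta x^2$ fixes $0$ and is $2$-Lipschitz on $[-1,1]$, so $q(u)\le4q(v)$. The last claim follows from these two facts. ∎

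**Proposition 1** (Policy extraction). *Let $\mu$ be a probability vector, $\pi=\pi_\mu$ and $0\le\theta\le\frac12$. Then*
$$\min_{\|u\|_\infty\le2}\big\{\langle\mu,g(u)+\tfrac\theta4q(u)\rangle-\langle\nu_0,u\rangle\big\}\le2\theta-\|\mu-\mu_\pi\|_1 .$$
*Moreover, $\|\mu-\mu_{\pi_\mu}\|_1\le\|T_\gamma\mu-\nu_0\|_1$ for every $\mu\ge0$.*

*Proof.* Let $c=\operatorname{sign}(\mu_\pi-\mu)$ and $v=V_c^\pi$. The Bellman equation of $\pi$ gives $\sum_a\mu(s,a)g_{(s,a)}(v)=\sum_a\mu(s,a)c(s,a)$ for each $s$. By Lemma 1, the objective at $u=v+\theta v^2$ is at most $\langle\mu,c\rangle+2\theta-\langle\mu_\pi,c\rangle$. The second claim follows from $\|\mu-\mu_\pi\|_1=\langle\nu_0-T_\gamma\mu,v\rangle$. ∎

So a value player who is charged for energy can still detect infeasible flows. This charge will pay for the sampling noise of the other player.

### 3.2 A fast value player

Fix a number of rounds $N$, a parameter $\kappa>0$, and a Laplacian $K$ with $\tilde O(n)$ edges. In round $t$, an adversary who sees the past chooses:

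- weights $p_t\ge0$ with $\|p_t\|_1\le1$;
- the law of a Laplacian $\hat K_t\preceq K$ with $\tilde O(n)$ edges and mean $K_t$;
- the law of a vector $\hat d_t$ with mean $d_t$ and covariance $\preceq\frac{2H}{\kappa n}K_t$.

The last two objects are drawn independently. The player sees $p_t$ and $\hat d_t$, outputs $u_t$, and then sees $\hat K_t$. Section 4 needs only the case $K=0$ with $\hat d_t$ deterministic.

The player stores a vector $G_t$ and a Laplacian $A_t$, both initially zero. They define
$$F_t(u)=\langle G_t,u\rangle+\|u\|_{A_t+K}^2+R(u),\qquad R(u)=\frac1n\sum_s(\cosh u(s)-1).$$
In round $t$ it proceeds as follows.

1. Draw independent $b_1,\dots,b_n$. Each is a random edge of $i$ with probability $p_{t,i}$, and is zero otherwise.
2. Put $L_t=\frac{\kappa H}n\sum_jb_jb_j^\top$ and $G_t=G_{t-1}+\hat d_t+\frac Hn\sum_jb_j$.
3. Output the minimizer $u_t$ of $F_{t-1}+\hat\ell_t$ to inverse-polynomial accuracy, where $\hat\ell_t(u)=\langle G_t-G_{t-1},u\rangle+\|u\|^2_{L_t}$.
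4. Compute a Laplacian $A_t$ with $\tilde O(n)$ edges such that
$$A_{t-1}+L_t+\hat K_t\preceq A_t\preceq2\sum_{j\le t}(L_j+\hat K_j).\tag{2}$$

**Lemma 2.** *Let $Z\ge2$ bound $m,H,N$ and the absolute entries of $K$ and of all $\hat d_t$. Let $\Lambda\ge C\log Z$ and $\kappa\le1/(8\Lambda)$. Each round takes at most $n$ queries and $m\operatorname{polylog}Z$ time and memory. Moreover, $\|u_t\|_\infty\le\Lambda$ and*
$$\begin{aligned}&\mathbb E\sum_{t}\Big[\langle p_t,g(u_t)+\kappa q(u_t)\rangle+\langle d_t,u_t\rangle+\tfrac12\|u_t\|_{K_t}^2\Big]\\&\quad\le\mathbb E\min_{\|u\|_\infty\le2}\Big\{\|u\|_K^2+\sum_{t}\Big[\langle p_t,g(u)+6\kappa q(u)\rangle+\langle\hat d_t,u\rangle+2\|u\|^2_{\hat K_t}\Big]\Big\}+\frac{CH\Lambda}\kappa .\end{aligned}$$

The proof is in Appendix A.1. In the actual run we clip $u_t$ to $[-\Lambda,\Lambda]^n$, which has no effect on the ideal run.

## 4 Algorithm

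Algorithm 1 plays multiplicative weights against the value player. Its update has a small upward bias, as in Exp3.P (Auer et al., 2002).

> **Algorithm 1.** Set $\Lambda=C\log(2mH/\epsilon)$, $\kappa=\min\{\epsilon/100,\,1/(8\Lambda)\}$, $\eta=\kappa/4$, $N=\lceil C'H\Lambda/(\kappa\epsilon)\rceil$ and $\omega_1=\mathbf 1$. For $t=1,\dots,N$:
>
> 1. Set $p_t=\omega_t/\|\omega_t\|_1$, and let $c_t$ be a best response to $p_t$.
> 2. Obtain $u_t$ from the value player, with $\hat d_t=-\nu_0$ and $K=\hat K_t=0$.
> 3. For each $i$, draw a fresh random edge $b$ of $i$. Set $y_{t,i}=\langle b,u_t\rangle-c_{t,i}/H$ and $\omega_{t+1,i}=\omega_{t,i}/(1-\eta y_{t,i})$.
>
> Return $\pi=\pi_{\bar p}$ and $\bar c$, where bars denote averages over $t$.

**Theorem 1.** *For suitable absolute constants and every $\epsilon\in(0,1)$, Algorithm 1 satisfies $\mathbb E\,\mathrm{Gap}(\pi,\bar c)\le\epsilon$. It uses $\tilde O(H/\epsilon^2)$ best responses, $\tilde O(mH/\epsilon^2)$ queries and additional time, and $\tilde O(m)$ memory.*

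*Proof.* Let $\mathbb E_t$ condition on everything before step 3 of round $t$. Then $\mathbb E_ty_t=(g(u_t)-c_t)/H$ and $|\eta y_{t,i}|\le\frac12$. Since $1-x\le e^{-x}$, the process
$$\exp\Big(\eta\sum_{j\le t}\mathbb E_jy_{j,i}\Big)\Big/\omega_{t+1,i}$$
is a supermartingale for each $i$. By Jensen's inequality, the expected maximum over $i$ of its final logarithm is at most $\log m$.

Next, $1/(1-x)\le1+x+2x^2$ for $x\le\frac12$, so
$$\log\|\omega_{N+1}\|_1\le\log m+\sum_t\langle p_t,\eta y_t+2\eta^2y_t^2\rangle .$$
Also $2\eta H\,\mathbb E_ty_t^2\le\kappa q(u_t)+\kappa$. Together these give
$$\mathbb E\max_i\big(g_i(\bar u)-\bar c_i\big)\le\frac{8H\log m}{\kappa N}+\kappa+\frac1N\mathbb E\sum_t\langle p_t,g(u_t)+\kappa q(u_t)-c_t\rangle .$$
The maximum on the left is at least $\langle\nu_0,\bar u\rangle-\rho^*_{\bar c}$, as we see by averaging against an optimal occupancy measure for $\bar c$.

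Apply Lemma 2 to the right side, and then Proposition 1 with $\theta=24\kappa$. The terms $\langle\nu_0,\bar u\rangle$ cancel, leaving
$$\mathbb E\Big[\frac1N\sum_t\langle p_t,c_t\rangle+\|\bar p-\mu_\pi\|_1-\rho^*_{\bar c}\Big]\le49\kappa+\frac{CH\Lambda}{\kappa N}\le\frac{3\epsilon}4 .$$
Now $\langle p_t,c_t\rangle=f(p_t)+h(c_t)$. By convexity and the Lipschitz property, the bracket is at least $\mathrm{Gap}(\pi,\bar c)$. The bracket never exceeds $4$, so subroutine failures of total probability $\epsilon/16$ add at most $\epsilon/4$. Each of the $N=\tilde O(H/\epsilon^2)$ rounds takes time $\tilde O(m)$. ∎

**Corollary 1** (Apprenticeship learning with a prior). *For every $\alpha\ge0$, prior and expert, $O(m/\epsilon^2)$ samples from $\mu_{\pi_E}$ and total time $\tilde O(mH/\epsilon^2)$ suffice to compute $(\pi,c)$ with*
$$\mathbb EJ(c)\le\min J+\epsilon,\qquad\mathbb E[\rho_c(\pi)-\rho_c^*]\le\epsilon .$$
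*Moreover, for every $c_{\rm true}\in[-1,1]^m$,*
$$\mathbb E\rho_{c_{\rm true}}(\pi)\le\rho_{c_{\rm true}}(\pi_E)+\alpha\|c_{\rm true}-\hat c\|_2^2-\min J+\epsilon .$$

*Proof.* The empirical measure $\hat\mu$ of $\lceil16m/\epsilon^2\rceil$ samples satisfies $\mathbb E\|\hat\mu-\mu_{\pi_E}\|_1\le\epsilon/4$. Using it in $h$ changes every gap by at most $2\|\hat\mu-\mu_{\pi_E}\|_1$. A best response to $p$ is $\hat c+(p-\hat\mu)/(2\alpha)$ clipped to the box, or $\operatorname{sign}(p-\hat\mu)$ if $\alpha=0$. Apply Theorem 1 with accuracy $\epsilon/2$. The last claim follows from $\rho_{c_{\rm true}}(\pi)-h(c_{\rm true})\le f(\mu_\pi)=\mathrm{Gap}(\pi,c)-J(c)$. ∎

The running time cannot be improved over the class (1), apart from logarithms. The next statement adapts the construction of Azar et al. (2013) to our criterion. Appendix A.3 has the proof.

**Proposition 2.** *Let $n,|\mathcal A|,H\ge2$ and $\epsilon\le1/130$. Even for a singleton $\mathcal C$, achieving expected gap $\epsilon$ for every $P$ requires a budget of $\Omega(mH/\epsilon^2)$ queries.*

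## 5 Known transitions

Suppose now that $P$ is given. After $O(\mathrm{nnz}(P))$ preprocessing, a random edge can be drawn in constant time.

### 5.1 Entropic projection

**Theorem 2.** *Let $w\in[1/W,W]^m$, let $\mu^*$ minimize $\mathrm{KL}(\cdot\|w)$ over $\mathcal F$, and let $\epsilon,\zeta\in(0,1)$. With probability at least $1-\zeta$, one can compute $\mu>0$ with $\mathrm{KL}(\mu^*\|\mu)\le\epsilon$ in time*
$$(\mathrm{nnz}(P)+mH)\operatorname{polylog}\frac{2mHW}{\epsilon\,\zeta\,\min_s\nu_0(s)} .$$

The proof, in Appendix A.2, runs the value player in epochs of $\tilde O(H)$ rounds. Each epoch removes an inverse-logarithmic fraction of the error in expectation.

### 5.2 Acceleration

A *regularized best response* is a maximizer of $\langle z,c\rangle-\lambda h(c)-\frac12\langle y,c^2\rangle$ over $\mathcal C$, for given $z$, $\lambda\ge0$ and $y>0$. For $(\text{IO-AL}_\alpha)$ with a given or empirical expert measure, it takes time $O(m)$. The coupling $\langle y,c^2\rangle$ is due to Sherman (2017).

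**Theorem 3.** *Given $P$, one can compute $(\pi,c)$ with $\mathrm{Gap}(\pi,c)\le\epsilon$, with high probability, using $O(\log(2m)/\epsilon)$ regularized best responses and additional time $\tilde O((\mathrm{nnz}(P)+mH)/\epsilon)$.*

*Proof.* Mixing $\nu_0$ with a fraction $\epsilon/8$ of the uniform law changes every gap by at most $\epsilon/2$. So we may assume $\nu_0\ge\epsilon/(8n)$.

Put $N=\lceil C\log(2m)/\epsilon\rceil$ and $\sigma=1/(HN)$. Let $y_{-1}=y_0$ be uniform, write $\Delta_t=y_t-y_{t-1}$, and define
$$\Theta_0(c)=-\tfrac12\langle y_0,c^2\rangle,\qquad\Theta_t(c)=\Theta_{t-1}(c)+\langle y_{t-1}+\Delta_{t-1},c\rangle-h(c)-\tfrac12\langle\Delta_{t-1},c^2\rangle .$$
The explicit quadratic terms in $\Theta_t$ sum to $-\frac12\langle y_{t-1},c^2\rangle$. Let $c_t$ maximize $\Theta_t$ over $\mathcal C$, and set
$$\ell_t=c_t+\tfrac12(c_t^2-c_{t-1}^2),\qquad\mu_t=\arg\min_{\mu\in\mathcal F}\{\langle\ell_t,\mu\rangle+240\,\mathrm{KL}(\mu\|y_{t-1})\}.$$
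Apply Theorem 2 with $w=y_{t-1}e^{-\ell_t/240}$ to approximate each entry of $\mu_t$ within $\sigma/(2m)$. Adding $\sigma/(2m)$ to each entry gives $y_t\ge\max\{\mu_t,\sigma/(2m)\}$ with $\|y_t-\mu_t\|_1\le\sigma$. In particular, $W$ stays polynomially bounded.

Write $a_t=\sqrt{y_t}-\sqrt{y_{t-1}}$. For $\mu\in\mathcal F$, optimality of $\mu_t$ gives
$$\langle\ell_t,\mu_t-\mu\rangle\le240\big[\mathrm{KL}(\mu\|y_{t-1})-\mathrm{KL}(\mu\|\mu_t)-\mathrm{KL}(\mu_t\|y_{t-1})\big].$$
Here $\mathrm{KL}(\mu\|\mu_t)\ge\mathrm{KL}(\mu\|y_t)-\sigma$ and $\mathrm{KL}(\mu_t\|y_{t-1})\ge\frac12\|a_t\|_2^2-\sigma$. Hence
$$\sum_{t=1}^N\langle\ell_t,y_t-\mu\rangle\le C\log(2m)-120\sum_{t=1}^N\|a_t\|_2^2 .\tag{3}$$

Let $z_t=|c_t-c_{t-1}|$. Strong concavity gives $\Theta_{t-1}(c_t)\le\Theta_{t-1}(c_{t-1})-\frac12\langle y_{t-2},z_t^2\rangle$. Summation by parts gives
$$\begin{aligned}\sum_t\langle y_{t-1}+\Delta_{t-1},c_t\rangle&=\sum_t\big[\langle y_t,c_t\rangle+\langle\Delta_{t-1},c_t-c_{t-1}\rangle\big]+O(1),\\-\sum_t\langle\Delta_{t-1},c_t^2\rangle&=\sum_t\langle y_t-\Delta_t-\Delta_{t-1},\,c_t^2-c_{t-1}^2\rangle+O(1).\end{aligned}$$
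Since $\Theta_N(c_N)\ge Nf(\bar y)-C$, it follows that
$$Nf(\bar y)\le C+\sum_t\big[\langle\ell_t,y_t\rangle-h(c_t)\big]+\sum_t\Big[\langle2|\Delta_{t-1}|+|\Delta_t|,z_t\rangle-\tfrac12\langle y_{t-2},z_t^2\rangle\Big].$$

Put $r=|a_t|+|a_{t-1}|$. Both $|\Delta_t|$ and $|\Delta_{t-1}|$ are at most $2r(\sqrt{y_{t-2}}+r)$, and $z_t\le2$. Each coordinate of the last bracket is therefore at most
$$6r\sqrt{y_{t-2}}\,z_t+12r^2-\tfrac12y_{t-2}z_t^2\le30r^2 .$$
The total is at most $120\sum_t\|a_t\|_2^2$, which (3) cancels. The squares in $\sum_t\ell_t$ telescope, so
$$f(\bar y)+h(\bar c)-\rho^*_{\bar c}\le C\log(2m)/N .$$
Return $\bar c$ and $\pi=\pi_{\bar y}$. Proposition 1 gives $\|\mu_\pi-\bar y\|_1\le2H\sigma=2/N$, which completes the proof. ∎

## 6 Conclusion

With a generative model, learning a cost and an apprentice policy takes no more time than planning requires in the worst case, up to logarithms. This holds for every weight of the prior. With known transitions, the horizon no longer multiplies the number of passes over the model.

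The results have limits. Theorem 1 holds in expectation and for the given initial distribution. Proposition 2 shows optimality over the class (1), and not separately for each $\alpha$. We prove no lower bound matching Theorem 3. The hidden logarithmic factors have not been optimized, and the algorithms have not been tested numerically.

## A Appendix: remaining proofs

### A.1 The value player (Lemma 2)

**Maintaining (2).** We use merge-and-reduce (Bentley and Saxe, 1980). Store $L_t+\hat K_t$ as a block of level $0$. Whenever two blocks have the same level, replace them by one block of the next level. This block is the sparsifier of their sum from Fact 1(a), with $\sigma=1/(2\log_2(2N))$.

Let $A_t$ be the sum of the stored blocks. A replacement only increases this sum in the semidefinite order. Each input passes through at most $\log_2N$ replacements. This proves (2).

**Computing $u_t$.** Put $A=2(A_{t-1}+K+L_t)$ and $r_\lambda(u)=G_t+Au+\lambda\sinh u$. We must solve $r_{1/n}(u)=0$. Every Laplacian satisfies the maximum principle: $x(s)(Ax)(s)\ge0$ at a state maximizing $|x(s)|$. The solution therefore has $\sinh\|u\|_\infty\le n\|G_t\|_\infty$, and so $\|u\|_\infty\le\Lambda-1$.

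We follow the solution as $\lambda$ decreases. Stability of Hessians in $\ell_\infty$ is used similarly for matrix scaling by Cohen et al. (2017). Let
$$\varrho=\big\|r_\lambda(u)/(\lambda\cosh u)\big\|_\infty .$$
The Newton step $x$ solves $(A+\lambda\operatorname{diag}(\cosh u))x=-r_\lambda(u)$. The maximum principle gives $\|x\|_\infty\le\varrho$. By Taylor's theorem, the new value of $\varrho$ is at most $\frac12e^\varrho\varrho^2$, which is at most $0.83\varrho^2$ when $\varrho\le\frac12$. Dividing $\lambda$ by a factor in $[1,\frac65]$ takes $\varrho\le\frac14$ to $\varrho\le\frac12$.

Start at $u=0$ and $\lambda=\max\{1/n,4\|G_t\|_\infty\}$, and alternate these two operations. After $O(\log Z)$ steps we reach $\lambda=1/n$, and further Newton steps converge quadratically. All iterates have norm $O(\log Z)$, so all matrices have polynomial norm and condition number. Hence the solves of Fact 1(b), at inverse-polynomial accuracy, suffice.

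Strong convexity turns a small residual into a small distance to the minimizer. We choose the accuracy so that the left side in Lemma 2 changes by at most $1$. Below, $u_t$ denotes the exact minimizer.

**Empirical regret.** Put $M_t=A_t+K+I/(2n)$, so that $\nabla^2F_t\succeq2M_t$. By (2) and the optimality of $u_t$, for every $u$,
$$F_t(u)\ge F_{t-1}(u_t)+\hat\ell_t(u_t)+\|u-u_t\|_K^2+\|u\|^2_{\hat K_t}\ge\min F_{t-1}+\hat\ell_t(u_t)+\tfrac12\|u_t\|_{\hat K_t}^2 .$$
Since $\min F_0=0$,
$$\sum_t\big[\hat\ell_t(u_t)+\tfrac12\|u_t\|^2_{\hat K_t}\big]\le\min F_N .\tag{4}$$
As in Hazan et al. (2007), we charge errors to the increments $\Gamma_t=\log\det M_t-\log\det M_{t-1}$. All eigenvalues lie in $[1/(2n),Z^{O(1)}]$, so $\sum_t\Gamma_t\le n\Lambda$.

**The left side of (4).** By independence, $\hat K_t$ may be replaced by $K_t$ in expectation.

For the sampled edges we use a stability argument in the style of Koren and Levy (2015). Condition on the past and on $\hat d_t$. Let $\varphi(z)=H(z+\kappa z^2)$, which is $2H$-Lipschitz on $[-2\Lambda,2\Lambda]$. Write $u=u_t$, $b=b_1$ and $M=M_{t-1}+L_t$. Use primes for the same objects after $b_1$ is replaced by an independent copy. Set
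$$X=\varphi(\langle b,u'\rangle)-\varphi(\langle b,u\rangle)+\varphi(\langle b',u\rangle)-\varphi(\langle b',u'\rangle).$$
Adding the two strong convexity inequalities gives $\|u-u'\|_M^2+\|u-u'\|_{M'}^2\le X/n$. By Cauchy–Schwarz,
$$X\le2H\big(\|b\|^2_{M^{-1}}+\|b'\|^2_{M'^{-1}}\big)^{1/2}\sqrt{X/n}.$$
Exchangeability now yields
$$\mathbb E\Big[\langle p_t,g(u)+\kappa q(u)\rangle-\frac1n\sum_j\varphi(\langle b_j,u\rangle)\Big]=\frac{\mathbb EX}2\le\frac{4H}{\kappa n}\mathbb E\operatorname{tr}(M^{-1}L_t)\le\frac{4H}{\kappa n}\mathbb E\Gamma_t .$$

Next let $\xi=\hat d_t-d_t$, and let $u^0$ be the minimizer obtained with $\xi=0$. Then $u^0$ is conditionally independent of $\xi$, and $\|u_t-u^0\|_{M_{t-1}}\le\frac12\|\xi\|_{M_{t-1}^{-1}}$. Hence
$$-\mathbb E\langle\xi,u_t\rangle\le\frac H{\kappa n}\mathbb E\operatorname{tr}(M_{t-1}^{-1}\hat K_t)\le\frac{2H}{\kappa n}\mathbb E\Gamma_t .$$
The last step uses $\hat K_t\preceq M_{t-1}$ and $x\le2\log(1+x)$ on $[0,1]$. Over all rounds, the two errors total at most $6H\Lambda/\kappa$.

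**The right side of (4).** Fix $u$ with $\|u\|_\infty\le2$. For each sampled edge put $z=\langle b,u\rangle$ and $Y=z+2\kappa z^2$. By (2),
$$F_N(u)\le\frac Hn\sum Y+\sum_t\big[\langle\hat d_t,u\rangle+2\|u\|^2_{\hat K_t}\big]+\|u\|_K^2+3 .$$
We have $|Y|\le2|z|$ and $\kappa Y\le1$. So, conditionally on the past, $\mathbb Ee^{\kappa Y}\le\exp(\kappa\,\mathbb E[z+6\kappa z^2])$. Thus
$$U(u)=\frac Hn\sum Y-\sum_t\langle p_t,g(u)+6\kappa q(u)\rangle$$
satisfies $\mathbb E\exp(\kappa nU(u)/H)\le1$.

The function $U$ is $CHN$-Lipschitz in $\ell_\infty$ on the box. The box has a $1/(HN)$-net with at most $e^{n\Lambda}$ points. Hence $\mathbb E\max U\le H\Lambda/\kappa+C$. Substituting both sides into (4) proves the lemma. ∎

### A.2 Entropic projection (Theorem 2)

Let $\nu_{\min}=\min_s\nu_0(s)$ and $\Lambda=C\log(2mHW/(\epsilon\nu_{\min}))$, with $C$ large.

**The dual problem.** Define $\mu(u)=we^{g(u)}$ and $\Phi(u)=\|\mu(u)\|_1-\langle\nu_0,u\rangle$. Since $\mathcal F$ contains a positive vector, $\mu^*=\mu(u^*)$ for some $u^*$. Direct substitution gives
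$$\Phi(u)-\Phi(u^*)=\mathrm{KL}(\mu^*\|\mu(u)).$$

At a state maximizing $u$, every action has $g_{(s,a)}(u)\ge u(s)$. At a minimizing state the reverse inequality holds. We have $\mu^*\le1$, and every state has an action with $\mu^*(s,a)\ge\nu_{\min}/(mH)$. Therefore $\|u^*\|_\infty\le\Lambda$.

We start at $u=0$ and maintain $u\ge-\Lambda$ and $\Phi(u)\le\Phi(0)$. The second condition gives $\mathrm{KL}(\mu^*\|\mu(u))\le2mW$. Hence $\mu(u)\le6mW$, and so $u\le\Lambda$.

Replacing any vector $u$ by $\max\{u,-\Lambda\}$ increases $\Phi$ by at most $mWe^{-\Lambda}$. Indeed, $g$ does not increase at unchanged states, $g\le-\Lambda$ at changed states, and $\langle\nu_0,u\rangle$ does not decrease.

Fix the current $u$. Write $\mu=\mu(u)$ and $\delta=\mathrm{KL}(\mu^*\|\mu)$, and suppose $\delta>\epsilon$.

**A comparator.** Put $v^*=u^*-u$ and $g^*=g(v^*)=\log(\mu^*/\mu)$. We first show
$$\langle\mu^*,q(v^*)\rangle\le22\Lambda\delta .\tag{5}$$
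Let $\chi(x)=\max_{|z|\le1}(zx-z^2/2)$ be the Huber function. Since $\chi(x)\le2(e^{-x}-1+x)$, we have $\langle\mu^*,\chi(g^*)\rangle\le2\delta$.

Let $\pi^*=\pi_{\mu^*}$. Telescoping gives $v^*=V^{\pi^*}_{g^*}$, so by Jensen's inequality
$$\langle\mu^*,\chi(v^*)\rangle\le(1-\gamma)^2\sum_{t\ge0}(t+1)\gamma^t\,\mathbb E^{\pi^*}_{\nu_0}\chi(g^*(s_t,a_t))\le2\Lambda\delta+\epsilon .$$
Here the terms with $t+1\le\Lambda H$ contribute at most $\Lambda\langle\mu^*,\chi(g^*)\rangle$. The others contribute at most $8\Lambda He^{-(\Lambda-1)/2}\le\epsilon$, since $|g^*|\le4\Lambda H$.

Considering $|g^*|\le1$ and $|g^*|>1$ separately gives $|v^*g^*|\le\chi(v^*)+4\Lambda\chi(g^*)$. Lemma 1 gives $\langle\mu^*,q(v^*)\rangle\le2\langle\mu^*,v^*g^*\rangle$. This proves (5).

Now take $v=v^*/(2\Lambda)$, $\theta=1/44$ and $u^\circ=v+\theta v^2$. For every $p\ge0$, Lemma 1 and the identity $\langle\nu_0,u^\circ\rangle=\langle\mu^*,g(u^\circ)\rangle$ give
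$$\begin{aligned}\langle p,g(u^\circ)+\tfrac\theta4q(u^\circ)\rangle-\langle\nu_0,u^\circ\rangle&\le\frac{\langle p-\mu^*,(1+2\theta v)g^*\rangle}{2\Lambda}+\theta\langle\mu^*,q(v)\rangle\\&\le\frac{\mathrm{KL}(p\|\mu)}\Lambda-\frac\delta{8\Lambda}.\end{aligned}\tag{6}$$
The second step uses (5), the bounds $\frac12\le1+2\theta v\le2$, and the coordinatewise inequality
$$(p_i-\mu^*_i)g^*_i\le\mathrm{KL}(p_i\|\mu_i)-\mathrm{KL}(\mu_i^*\|\mu_i).$$
Finally, $\mu\le2\mu^*+2(\sqrt\mu-\sqrt{\mu^*})^2$ and $q(u^\circ)\le\min\{4q(v),16H\}$. Therefore
$$\langle\mu,q(u^\circ)\rangle\le CH\delta .\tag{7}$$

**One epoch.** Suppose we know a number $\hat\delta\in[\delta/2,\delta]$. Set $\kappa=1/(8\Lambda)$, $N=\lceil C'H\Lambda^3\rceil$, $\eta=H/N$ and $x_1=0\in\mathbb R^m$.

Call $i$ *active* at time $t$ if $|x_{j,i}|<1$ for all $j\le t$, and let $I_t$ be the active set. Define
$$\beta_{t,i}=3-\frac{t-1}N+2\cdot\mathbf 1\{i\in I_t\},\qquad p_{t,i}=\mu_ie^{\beta_{t,i}x_{t,i}},$$
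$$D_t=\sum_{i\in I_t}\frac{(p_{t,i}-\mu_i)^2}{\mu_i}+\sum_{i\notin I_t}p_{t,i}.$$
Stop at the first time $\tau$ with $D_\tau>\hat\delta$ or $\tau=N+1$.

In each round $t<\tau$, obtain $u_t$ from the value player, with the inputs specified below. Then draw a fresh random edge $b$ of each $i$, and set
$$x_{t+1,i}=x_{t,i}-\tfrac13\log(1-3\eta\langle b,u_t\rangle).$$
The epoch returns $u+\tilde u$, where $\tilde u=\frac1N\sum_{t<\tau}u_t$.

**Inputs to the value player.** Its weights are $p_t\mathbf 1_{I_t^c}/\hat\delta$, which have mass at most $1$. Active pairs enter through
$$d_t=\frac{T_\gamma(p_t\mathbf 1_{I_t})-\nu_0}{\hat\delta},\qquad K_t^\circ=\frac{\kappa H}{\hat\delta}\sum_{i\in I_t}\mu_i\,\mathbb E_i[bb^\top],$$
where $\mathbb E_i$ averages over a random edge of $i$. We maintain $T_\gamma(\mu\mathbf 1_{I_t})$ exactly. This costs $O(\mathrm{nnz}(P))$ in total, because $I_t$ only shrinks.

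We estimate the rest of $d_t$ by sampling from the difference, as in Carmon et al. (2019). Choose $i\in I_t$ with probability
$$\lambda_i=\frac{(p_{t,i}-\mu_i)^2}{2\hat\delta\mu_i}+\frac1{2m},$$
draw a random edge $b$ of $i$, and return $H(p_{t,i}-\mu_i)b/(\hat\delta\lambda_i)$. With the remaining probability return zero. Averaging $n$ draws gives an unbiased $\hat d_t$. Its entries are polynomially bounded and its covariance is $\preceq\frac{2H}{\kappa n}K_t^\circ$.

Apply Fact 1(c) once to $K_1^\circ$, keeping the edges of different pairs separate. In each round draw a fresh sample, delete the edges of inactive pairs, and add $I/(nN)$. This defines $\hat K_t$. Let $K$ be a sparsifier of $2K_1^\circ+I/(nN)$ from Fact 1(a), with $\sigma=\frac12$.

In the ideal run, a sample that is not $\preceq2K_1^\circ$ is replaced by zero. This lowers its mean by at most $I/(nN)$. Hence $\hat K_t\preceq K$ and $K_t^\circ\preceq K_t\preceq K_t^\circ+I/(nN)$. From round $\tau$ on, all round inputs are zero.

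On active pairs, $e^{-5}\le p_{t,i}/\mu_i\le e^5$. Also $2e^5\kappa\le\theta/4$. Apply Lemma 2 with the fixed comparator $u^\circ$, multiply by $\hat\delta$, and use (6) and (7). This gives
$$\mathbb E\sum_{t<\tau}\Big[\big\langle p_t,g(u_t)+\tfrac\kappa{2e^5}q(u_t)\big\rangle-\langle\nu_0,u_t\rangle-\frac{\mathrm{KL}(p_t\|\mu)}\Lambda\Big]\le-\frac{\delta\,\mathbb E[\tau-1]}{8\Lambda}+CH\Lambda^2\delta .\tag{8}$$

**A potential.** Let $\Omega(\beta,x)=(e^{\beta x}-1)/\beta$ and
$$\Psi_t=\sum_i\mu_i\Big[\Omega(\beta_{t,i},x_{t,i})+\tfrac1{25}\mathbf 1\{i\notin I_t\}\Big],\qquad\Psi_1=0 .$$
We have $\partial_\beta\Omega=k(\beta x)/\beta^2$, where $k(y)=ye^y-e^y+1$ increases as $y$ moves away from $0$. We pass from $\Psi_t$ to $\Psi_{t+1}$ in three stages.

1. Update $x$. Since $|\eta\langle b,u_t\rangle|\le\frac16$, Taylor's theorem bounds the expected increase by $\frac1N\langle p_t,g(u_t)+C\eta q(u_t)\rangle$.
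2. Deactivate pairs. Here $|x|\ge1$ and $\beta$ drops by $2$, so $\Omega$ drops by at least $2k(-2)/25>1/25$. The potential does not increase.
3. Lower every $\beta$ by $1/N$. The potential drops by at least $\mathrm{KL}(p_{t+1}\|\mu)/(25N)$.

We have $p_1=\mu$, $\Lambda\ge25$ and $C\eta\le\kappa/(2e^5)$. So (8) yields
$$\mathbb E\big[\Psi_\tau-\langle\nu_0,\tilde u\rangle\big]\le-\frac\delta{8\Lambda}\,\frac{\mathbb E[\tau-1]}N+\frac{CH\Lambda^2\delta}N .\tag{9}$$

There is an absolute constant $c_0>0$ such that
$$\Psi_t\ge\langle\mu,\Omega(\tfrac32,x_t)\rangle+c_0D_t .\tag{10}$$
For an active pair, $\Omega(\beta,x)-\Omega(\frac32,x)$ is at least a constant times $x^2$, while $(e^{\beta x}-1)^2\le Cx^2$. For an inactive pair, this difference is nonnegative, and it is at least $e^{\beta x}/6$ when $x\ge3$. The term $\frac1{25}$ covers the case $x<3$.

**Progress.** Let $X=g(\tilde u)$. As in Theorem 1, the process $\exp\big(\frac3N\sum_{j<t}g_i(u_j)-3x_{t,i}\big)$ is a supermartingale. So $\mathbb Ee^{3(X_i-x_{\tau,i})}\le1$. Young's inequality $e^X\le\frac23e^{3x/2}+\frac13e^{3(X-x)}$ then gives
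$$\mathbb E[e^{X_i}-1]\le\mathbb E\,\Omega(\tfrac32,x_{\tau,i}).$$
Together with (10), this shows
$$\mathbb E\Phi(u+\tilde u)-\Phi(u)\le\mathbb E\big[\Psi_\tau-\langle\nu_0,\tilde u\rangle-c_0D_\tau\big].$$
Either $\tau-1=N$ or $D_\tau>\delta/2$. By (9), the right side is at most $-\delta/(16\Lambda)$ once $C'$ and $\Lambda$ are large enough.

**Iteration.** Run one epoch for each guess $\hat\delta=2^j\epsilon\le2mW$, $j\ge0$. Truncate each output below at $-\Lambda$, and evaluate $\Phi$ exactly. Keep the best of these outputs and $u$. This preserves both invariants and takes time $\tilde O(\mathrm{nnz}(P)+mH)$.

Whenever $\delta>\epsilon$, one guess is valid. Allowing for truncation and subroutine failures, the new error has expectation at most $(1-\frac1{32\Lambda})\delta$. The error never increases, so $\delta\,\mathbf 1\{\delta>\epsilon\}$ contracts in expectation by this factor. By Markov's inequality, $O(\Lambda\log(2mW/(\epsilon\zeta)))$ repetitions suffice. ∎

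### A.3 The lower bound (Proposition 2)

Take $n-1$ live states of cost $-1$, one absorbing state of cost $0$, and uniform $\nu_0$. Each live state $s$ has an independent uniform special action $a_s$. This action moves to the absorbing state with probability $(1-\Delta)/H$, where $\Delta=65\epsilon$. Other actions do so with probability $1/H$. Otherwise the state is unchanged.

A policy with $\pi(a_s|s)=x$ has value $-1/(1+\gamma(1-\Delta x))$ at $s$. So it loses at least $\Delta(1-x)/8$ there.

Let the query budget be $Q$, and put $Q'=8Q/(n-1)$. On average over $s$, the probability of more than $Q'$ queries at $s$ is at most $\frac18$. Fix $s$ and halt the algorithm before it exceeds $Q'$ queries there. Compare with the instance that has no special action at $s$. Each query to $(s,a_s)$ contributes at most $4\Delta^2/H$ to the divergence. Pinsker's inequality, averaged over $a_s$, gives
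$$\frac1{n-1}\sum_s\mathbb E\,\pi(a_s|s)\le\frac18+\frac1{|\mathcal A|}+\sqrt{\frac{2Q'\Delta^2}{H|\mathcal A|}} .$$
If $Q$ is a small enough multiple of $mH/\epsilon^2$, this is at most $\frac34$. The expected gap is then at least $\Delta/64>\epsilon$. ∎
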